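# Short Proofs of the Load Theorems for the Decentralized Coded Caching Schemes of Jin, Cui, Liu and Caire

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Cui, Liu and Caire introduced two coded caching schemes in which every user stores one of $K$ fixed cache contents, chosen at random or in sequence. We give short, self-contained proofs of their load theorems, assuming as they do that there are at least as many files as users. We first compute both loads and show that the sequential scheme is strictly better with two or more users. Next, we show that above explicit thresholds on the number of users, both schemes beat the decentralized schemes of Maddah-Ali–Niesen and of Shanmugam *et al.* at the same file size. The second comparison assumes that a cache holds at most one eighth of the database. Finally, we show that as $K\to\infty$ both loads converge to a limit within a factor of 12 of the optimum. The proofs rest on two observations: the load is an expected maximum, and in the competing schemes a union bound controls the number of packets sent uncoded.

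**Index Terms:** Coded caching, shared caches, finite file size, convexity.

## I. Introduction

Coded caching reduces peak traffic by making one transmission useful to users with different requests. Maddah-Ali and Niesen gave a centralized scheme [1] and a decentralized scheme [2], the latter being order optimal as the file size grows. Shanmugam *et al.* [3] showed that the decentralized scheme loses most of its gain on short files, and proposed a remedy based on user grouping.

In [4], Jin, Cui, Liu and Caire let each user copy one of the $K$ caches of a centralized scheme. Their main result is the load analysis in their Section V. It consists of the two load formulas (Theorems 1 and 2), three comparisons (Theorems 3–5), and asymptotic order optimality (Lemmas 4 and 5). The proofs occupy nine appendices. They use case analyses, three auxiliary algorithms, results on order statistics and stochastic orders, and lower bounds imported from [2] and [3].

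Parts of this analysis were later revisited in the language of shared caches. Parrinello, Ünsal and Elia [5] shortened the count of transmissions and proved the delivery optimal under uncoded placement. They also gave a one-line proof that equal cache populations are best when $K$ divides the number of users. Malik *et al.* [6] found scaling laws for random populations. For schemes built from placement delivery arrays, [7] and [8] charge each array symbol to the most populated cache in which it occurs. Our Lemma 1 is a special case of that count, and we do not claim the identity as new. We know of no later simplification of the comparisons with [2] and [3].

We reprove all seven statements listed above, at full strength and without using any result of [1]–[8]. The simplifications are as follows.

- We keep the load in the form of an expected maximum. Both load formulas can then be read off. Convexity compares the two schemes for every number of users, replacing the eight subcases and three algorithms of [4, Appendix E].
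- One union bound serves both comparisons with earlier schemes, replacing [4, Appendices F–H]. It is a per-packet form of the pair counting in [3, Theorem 4] and [4, Appendix G]. In this form, no maximum of binomial variables has to be estimated, and the thresholds become explicit.
- The only probabilistic inequalities needed are the union bound and those of Cauchy–Schwarz and Chebyshev.

Section VI derives consequences for the load gain. One secondary bound of [4] is recovered there only for $M\le N/2$, as Remark 2 explains.

## II. Problem Setting

A server holds $N$ files $W_1,\dots,W_N$ of equal size and broadcasts without error to $L\le N$ users. Each user first fills a cache of $M\in(0,N)$ files. User $l$ then requests file $d_l$, and the server sends a message from which all users decode their requests. The *load* is the message length, measured in files, for the worst request vector. For a randomized scheme we take its expectation. The *file size* of a scheme is its number of packets per file. Let $R^*$ be the infimum of the load over all schemes and file sizes.

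We write
$$p\triangleq M/N,\qquad q\triangleq 1-p,\qquad [n]\triangleq\{1,\dots,n\}.$$
Uncoded caching has load $Lq$. An integer $K\ge2$ is *admissible* if $t\triangleq Kp\in\{1,\dots,K-1\}$. This is the hypothesis $M\in\mathcal M_K$ of [4], and we assume it throughout. Our thresholds on $L$ depend only on $K$ and $t$, so they are compatible with $L\le N$.

## III. Decentralized Coded Caching Schemes

### A. Cache Content Base and Delivery

Each file is cut into $\widehat F\triangleq\binom Kt$ packets $W_{n,\mathcal T}$, indexed by the $t$-subsets $\mathcal T$ of $[K]$. Cache content $C_k$ consists of all packets with $k\in\mathcal T$, which is a fraction $p$ of each file. Every user stores one such content. Let $X_k$ be the number of users storing $C_k$, let $\mathbf X\triangleq(X_k)_{k\in[K]}$, and let $D_{k,j}$ be the request of the $j$-th of these users.

For every $(t+1)$-subset $\mathcal S$ of $[K]$ and every $j\ge1$, the server sends
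$$\bigoplus_{k\in\mathcal S:\,X_k\ge j}W_{D_{k,j},\,\mathcal S\setminus\{k\}},\tag{1}$$
unless the sum is empty. This is [4, Algorithm 1], with $\mathcal S=\mathcal S_j^1\cup\mathcal S_j^2$. The $j$-th user of $C_k$ obtains its packet of index $\mathcal T\not\ni k$ from the message for $(\mathcal T\cup\{k\},j)$, since it stores all the other terms. The load does not depend on the requests, and we denote it by $R(\mathbf X)$.

### B. Random and Sequential Schemes

In the *random scheme*, users choose their contents independently and uniformly. Its load is $R_r\triangleq\mathbb E[R(\mathbf X)]$.

In the *sequential scheme*, users take $C_1,\dots,C_K$ cyclically. Write $L=(a-1)K+b$, with $a\triangleq\lceil L/K\rceil$ and $b\in[K]$. Then $X_k=a$ for $k\le b$ and $X_k=a-1$ otherwise. Its load is denoted by $R_s$.

### C. Two Baseline Schemes

In both baselines, a file has $F'$ packets. Each requested packet receives a *label*, which is a set of users that store it. Let $V_{l,\mathcal A}$ be the list of packets requested by user $l$ that have label $\mathcal A$. For each nonempty set $\mathcal U$ of users, the server sends $\bigoplus_{l\in\mathcal U}V_{l,\mathcal U\setminus\{l\}}$, padding shorter lists with zeros.

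*1) Maddah-Ali–Niesen's scheme [2]:* Independently for each user and file, the user stores a uniformly random set of $pF'$ packets. The label of a packet is the set of all users storing it. The load is $R_{\rm MN}(F')$.

*2) Shanmugam et al.'s scheme [3], as analyzed in [4]:* Fix an integer $g\ge1$, and put
$$m\triangleq\lceil1/p\rceil,\qquad K'\triangleq\lceil3gm\ln(1/p)\rceil.$$
The users form groups of size $K'$, and the packets of each file form blocks of size $m$. Independently for each user and block, the user stores one uniformly random packet. The label of a requested packet is the set of users in the requester's group that store it. If this set has more than $g$ elements, it is replaced by an independently chosen, uniformly random $g$-subset. The load is $R_{\rm Sh}(F',g)$.

Statements about a baseline refer to parameters for which it is defined.

## IV. Preliminaries

Let $\rho\triangleq\binom K{t+1}/\binom Kt=Kq/(1+t)$.

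**Lemma 1 (Load as an Expected Maximum).** If $\mathcal S$ is a uniformly random $(t+1)$-subset of $[K]$, then
$$R(\mathbf X)=\rho\;\mathbb E_{\mathcal S}\Big[\max_{k\in\mathcal S}X_k\Big].\tag{2}$$

*Proof:* In (1), the set $\mathcal S$ contributes exactly $\max_{k\in\mathcal S}X_k$ messages, each of length $1/\binom Kt$. ∎

Comparing a maximum with a mean and with a sum gives the estimates we need.

**Lemma 2 (Load Bounds).** For every $\mathbf X$,
$$\frac{Lq}{1+t}\le R(\mathbf X)\le Lq,\tag{3}$$
with equality on the right if and only if all users store the same content. Moreover,
$$R_r\le\frac{Lq}{1+t}\Big(1+\frac t{\sqrt{pL}}\Big).\tag{4}$$

*Proof:* See Appendix A. ∎

We now turn to the baselines. A packet requested by user $l$ is *missing* if $l$ does not store it. A missing packet with label $\mathcal A$ is *lone* if $V_{k,(\mathcal A\cup\{l\})\setminus\{k\}}$ is empty for all $k\in\mathcal A$. A lone packet is added only to zeros, so it contributes a full $1/F'$ to the load.

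**Lemma 3 (Lone Packets).** Consider either baseline with distinct requests. Suppose that every requested packet has any prescribed $s$-set as its label with probability at most $\pi_s$. Condition on the placement and labels of $W_{d_l}$. Then a missing packet of $W_{d_l}$ whose label has size $s$ is lone with probability at least $1-sF'\pi_s$.

*Proof:* The $s$ users in the label request $sF'$ packets in total. The given packet is lone unless one of these has a prescribed $s$-set as its label. They belong to other files, so their labels are independent of the conditioning. Apply the union bound. ∎

## V. Load Analysis

We treat finite $K$ first and then let $K\to\infty$. Theorems 1–5 are numbered as in [4].

### A. Load

*1) Loads of the Two Schemes*

**Theorem 1 (Load of Random Scheme).** We have
$$R_r=\sum_{x_1+\dots+x_K=L}\binom{L}{x_1,\dots,x_K}\frac1{K^L\binom Kt}\sum_{k=t+1}^K\binom{k-1}{t}x_{(k)},\tag{5}$$
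where the $x_k$ are nonnegative integers and $x_{(1)}\le\dots\le x_{(K)}$ is their rearrangement.

**Theorem 2 (Load of Sequential Scheme).** We have
$$R_s=\rho\Big(a-\prod_{i=0}^{b-1}\frac{K-t-1-i}{K-i}\Big),\tag{6}$$
where the product vanishes if $b\ge K-t$. For fixed $p$ and $L\ge2$, the load $R_s$ is strictly increasing along admissible $K\ge L$. Furthermore, $R_s\ge Lq/(1+Lp)$, with equality if and only if $K=L$.

*Proof of Theorems 1 and 2:* See Appendix B. ∎

**Theorem 3 (Comparison of the Two Schemes).** If $L=1$, then $R_r=R_s=q$. If $L\ge2$, then $R_r>R_s$.

*Proof:* See Appendix C. ∎

*2) Load Comparison with the Baseline Schemes*

**Theorem 4 (Comparison with Maddah-Ali–Niesen's Scheme).** If $L>8K^2$ and $F'\le\widehat F$, then
$$R_{\rm MN}(F')>R_r>R_s.$$

**Theorem 5 (Comparison with Shanmugam et al.'s Scheme).** If $N/M\ge8$, $L>K\max\{16,t^3\}$ and $F'\le\widehat F$, then for every $g$,
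$$R_{\rm Sh}(F',g)>R_r>R_s.$$

*Proof of Theorems 4 and 5:* See Appendix D. ∎

Taking $F'=\widehat F$ in Theorem 4 gives [4, Theorem 4]. Under the conditions of Theorem 5 on $N/M$ and $L$, matching either $R_r$ or $R_s$ requires $F'>\widehat F$, which is [4, Theorem 5].

**Remark 1.** The argument in [4, Appendix H] lets $N/M\to\infty$ and replaces $\binom K{KM/N}$ by 1 in the limit. However, $\binom Kt\ge K\ge N/M$ for every admissible $K$. Our proof avoids this limit, and its threshold on $N/M$ does not depend on $K$.

### B. Asymptotic Load

The load of the scheme in [2] for infinite file size is
$$R_\infty\triangleq\frac qp(1-q^L)=\sum_{i=1}^Lq^i.$$
Define
$$B\triangleq-p\sum_{i=2}^L\binom i2q^{i-1},\qquad A\triangleq B+\binom L2(Lq-R_\infty).\tag{7}$$

**Theorem 6 (Asymptotic Load and Order Optimality).** Fix $N$, $M$ and $L$, and let $K\to\infty$ through admissible values. In the random scheme, the probability that all users store different contents tends to 1. The loads satisfy
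$$R_s=R_\infty+\frac BK+O(K^{-2}),\qquad R_s\le R_r\le R_\infty+\frac AK+O(K^{-2}),\tag{8}$$
where $B<0\le A$ for $L\ge2$. Thus both loads tend to $R_\infty$. Finally, $R_\infty\le12R^*$.

*Proof:* See Appendix E. ∎

Theorem 6 contains [4, Lemmas 4 and 5]. Appendix E also checks that (7) agrees with the constants given there.

## VI. Load Gain Analysis

Let $g_r\triangleq Lq/R_r$, $g_s\triangleq Lq/R_s$ and $g_\infty\triangleq Lq/R_\infty$. Since $p^{-t}\le\widehat F\le(e/p)^t$, bounds on $t$ give bounds on the required file size.

**Corollary 1 (Load Gain and File Size).** Let $L\ge2$.

(i) We have $1\le g_r<g_s\le1+t$. For fixed $K$ and $t$, both gains tend to $1+t$ as $L\to\infty$.

(ii) We have $t\le g_saK/L-1$. If $g_r<\sqrt{pL}$, then $t\le(g_r-1)/(1-g_r/\sqrt{pL})$.

(iii) If $K\ge L$, then $g_\infty<g_s\le1+Lp$ and
$$\frac{Lp}{g_s-Lp}\le t<\frac{Lp}{(1-q^L)g_s-Lp}.$$

*Proof:* See Appendix F. ∎

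**Remark 2.** These are the bounds of [4, Theorems 6 and 7], except that [4, Theorem 6(ii)] has $p\sqrt{2L}$ where we have $\sqrt{pL}$. Our version is at least as strong for $p\le1/2$. It is weaker for $p>1/2$, where we do not claim the printed bound. That bound needs some restriction in any case: for $(K,t,L)=(4,3,1)$ it reads $4\le1$. Nothing in Section V depends on it.

## VII. Conclusion

The load formulas, the comparison of the two schemes and their common limit all follow from the expected maximum in (2). A count of lone packets then shows that both schemes beat the two baselines at equal file size, once the number of users exceeds an explicit threshold and, for the second baseline, $N/M\ge8$.

## Appendix A: Proof of Lemma 2

Each $k$ lies in $\mathcal S$ with probability $(t+1)/K$, so $\rho\,\mathbb E_{\mathcal S}\big[\sum_{k\in\mathcal S}X_k\big]=Lq$. The maximum of $t+1$ nonnegative numbers lies between their mean and their sum, which proves (3). Since $t+1\ge2$, the maximum equals the sum for every $\mathcal S$ exactly when only one $X_k$ is nonzero.

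For (4), we bound the largest deviation by a sum of squares, a classical device (see [9]). Fix $\mathcal S$ and let $\overline X$ be the mean of the $X_k$ over $\mathcal S$. Then
$$\Big(\max_{k\in\mathcal S}X_k-\overline X\Big)^2\le\sum_{k\in\mathcal S}(X_k-\overline X)^2=\frac1{t+1}\sum_{\substack{i,k\in\mathcal S\\ i<k}}(X_i-X_k)^2.$$
Under random placement, $X_i-X_k$ is a sum of $L$ independent variables of mean 0 and variance $2/K$. The right side therefore has expectation $tL/K=pL$. Since $\mathbb E[\overline X]=L/K$, Cauchy–Schwarz gives
$$\mathbb E\Big[\max_{k\in\mathcal S}X_k\Big]\le\frac LK+\sqrt{pL}=\frac LK\Big(1+\frac t{\sqrt{pL}}\Big).$$
Substituting in (2) proves (4).

## Appendix B: Proof of Theorems 1 and 2

Order the indices so that $X_k$ is nondecreasing. The $k$-th index is the last element of exactly $\binom{k-1}t$ sets $\mathcal S$, so (2) becomes
$$R(\mathbf X)=\frac1{\binom Kt}\sum_{k=t+1}^K\binom{k-1}tX_{(k)}.\tag{9}$$
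Averaging over the multinomial law of $\mathbf X$ gives (5).

For the sequential scheme, the maximum in (2) is $a-1$ if $\mathcal S$ avoids $[b]$, and $a$ otherwise. The product in (6) is the probability that $\mathcal S$ avoids $[b]$. This proves (6).

Next, let $K\ge L$. Then $\mathbf X$ has $L$ ones and is zero elsewhere, so (9) gives, as in [4, Appendix D],
$$R_s=\sum_{i=1}^Lu_i,\qquad u_i\triangleq\frac{\binom{K-i}t}{\binom Kt}=\prod_{h=0}^{i-1}\Big(1-\frac p{1-h/K}\Big)^{+},\tag{10}$$
where $y^+\triangleq\max\{y,0\}$. Every factor is nondecreasing in $K$, and $u_2=q\big(1-\frac p{1-1/K}\big)$ is strictly increasing. Hence $R_s$ is strictly increasing when $L\ge2$.

Finally, we compare $R_s$ with $Lq/(1+Lp)$. If $K=L$, they are equal by (6). If $K<L$, then $t<Lp$, and (3) shows that $R_s$ is larger. If $K>L$, put $J\triangleq|\mathcal S\cap[L]|$. Then $\rho\,\mathbb E[J]=Lq$ and $\mathbb E[J(J-1)]=\mathbb E[J]\,t\frac{L-1}{K-1}$. By Cauchy–Schwarz,
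$$R_s=\rho\Pr[J\ge1]\ge\rho\frac{\mathbb E[J]^2}{\mathbb E[J^2]}=\frac{Lq}{1+t\frac{L-1}{K-1}}>\frac{Lq}{1+Lp}.$$

## Appendix C: Proof of Theorem 3

We use the standard transfer argument of majorization theory [10]. The right side of (2) is a convex function of $\mathbf X\in\mathbb R^K$, invariant under permutations of the coordinates.

If $X_i\ge X_k+2$, move one user from $C_i$ to $C_k$. The new vector lies on the segment between $\mathbf X$ and the vector obtained by exchanging $X_i$ and $X_k$. Both endpoints have the same load, so the move does not increase the load. Each move decreases $\sum_kX_k^2$. The process therefore ends at a vector whose entries differ by at most 1, which is a permutation of the sequential vector. Thus $R(\mathbf X)\ge R_s$ for every $\mathbf X$.

If $L\ge2$, Lemma 2 gives $R_s<Lq$. With positive probability all users of the random scheme choose $C_1$, and then $R(\mathbf X)=Lq$. Hence $R_r>R_s$. If $L=1$, Lemma 2 gives $R_r=R_s=q$.

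## Appendix D: Proof of Theorems 4 and 5

By Theorem 3, it suffices to compare the baselines with $R_r$. If $L>16K$, then $\sqrt{pL}>4$. If $L>Kt^3$, then $\sqrt{pL}>t^2$. Hence (4) gives
$$R_r<\tfrac58Lq\quad\text{if }L>16K,\qquad\qquad R_r<Lq/t\quad\text{if }L>Kt^3.\tag{11}$$

We bound the baseline loads from below using distinct requests. In both baselines, a requested packet is missing with probability at least $q$. So if each missing packet is lone with conditional probability at least $5/8$, the load is at least $\frac58Lq$.

### Proof of Theorem 4

A prescribed label has probability at most $\max\{p,q\}^L\le(1-1/K)^L\le e^{-L/K}$. Also $F'\le2^K$. By Lemma 3, a missing packet fails to be lone with probability at most
$$L\,2^Ke^{-L/K}\le8K^2\,2^Ke^{-8K}\le8e^{-5K}<\tfrac38.$$
The first step holds because $xe^{-x/K}$ decreases for $x\ge K$. Since $L>8K^2\ge16K$, (11) gives $R_{\rm MN}(F')\ge\frac58Lq>R_r$.

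### Proof of Theorem 5

First, suppose $g<t$. A transmitted packet combines at most $g+1\le t$ packets, and every missing packet occurs in one. Hence $R_{\rm Sh}(F',g)\ge Lq/t>R_r$ by (11).

Now suppose $g\ge t$. Since $3\ln8>6.2$ and $m\ge8$, we have $K'\ge6gm+1$. Given that a packet is missing, the number $H$ of users in the group that store it is binomial with parameters $K'-1$ and $1/m$. Its mean $\mu$ is at least $6g$, and its variance is at most $\mu$. By Chebyshev's inequality,
$$\Pr[H<g]\le\frac{\mu}{(5\mu/6)^2}\le\frac6{25}<\frac14.$$
So the label has size $g$ with probability at least $3/4$.

By symmetry within a group, we may take $\pi_g=1/\binom{K'}g$ in Lemma 3. Moreover,
$$\binom{K'}g\ge\binom{6gm}g\overset{(a)}\ge6^g\binom{gm}g\overset{(b)}\ge6^g\binom Kt\ge6^gF'.$$
For (a), choose $g$ of $gm$ disjoint six-element sets and then one element from each. For (b), note that $gm\ge K+(g-t)$ because $m\ge K/t$, and add $g-t$ fixed new elements to each $t$-subset of $[K]$.

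It follows that $gF'\pi_g\le g/6^g\le1/6$. A missing packet is therefore lone with probability at least $\frac34\cdot\frac56=\frac58$. By (11), $R_{\rm Sh}(F',g)\ge\frac58Lq>R_r$.

## Appendix E: Proof of Theorem 6

First, the factor of index $h$ in (10) equals $q-ph/K+O(K^{-2})$. Hence
$$u_i=q^i-\binom i2\frac{pq^{i-1}}K+O(K^{-2}),$$
and summing over $i$ gives the expansion of $R_s$.

Next, as in [4, Appendix I], we separate the event that two users of the random scheme choose the same content. It has probability at most $\binom L2/K$. Outside this event $R(\mathbf X)=R_s$, and on it $R_s\le R(\mathbf X)\le Lq$. Therefore
$$R_s\le R_r\le R_s+\binom L2\frac{Lq-R_s}K,$$
which completes (8). For $L\ge2$, it is clear from (7) that $B<0$. Also,
$$A=\sum_{i=2}^L\Big[\binom L2(q-q^i)-\binom i2(q^{i-1}-q^i)\Big]\ge0,$$
since every term is nonnegative.

To match the constants in [4], let $f_L\triangleq q^{L-1}\big(1+(L-1)p+\binom L2p^2\big)$. Then $f_1=1$ and $f_i-f_{i-1}=-\binom i2p^3q^{i-2}$. The sum in (7) telescopes to their expressions:
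$$B=\frac q{p^2}(f_L-1),\qquad A=\frac q{p^2}\Big[q^{L-1}\Big(1+\frac{(L+2)(L-1)p}2\Big)-1+\binom L2p(Lp-1)\Big].$$

Finally, we prove $R_\infty\le12R^*$. This bound is due to [2], and we include a cut-set argument, following [1], for completeness. Let $s\in[L]$ and $r\triangleq\lfloor N/s\rfloor\ge N/(2s)$. Fix any realization of any scheme, with load $R$. The caches of $s$ users, together with $r$ suitably chosen messages, determine $sr$ distinct files. Thus $sM+rR\ge sr$, and so
$$R^*\ge s(1-M/r).\tag{12}$$

Put $z\triangleq\min\{L,1/p\}$, so that $R_\infty\le qz$. If $z\le12$, then $s=1$ gives $R^*\ge q\ge R_\infty/12$. If $z>12$, take $s=\lceil z/6\rceil\le z/4$. Then $M/r\le2ps\le1/2$, and (12) gives $R^*\ge s/2\ge z/12\ge R_\infty/12$.

## Appendix F: Proof of Corollary 1

Statement (i) follows from (3), (4) and Theorem 3. For (ii), solve $R_s\le a\rho$ and (4) for $t$.

For (iii), Theorems 2 and 6 give $Lq/(1+Lp)\le R_s<R_\infty$. This proves the bounds on $g_s$ and shows that both denominators are positive. Here $a=1$ and $b=L$, and the product in (6) is either zero or has all its factors in $(0,q)$. Hence $\rho(1-q^L)<R_s\le\rho$. Substitute $Lq/\rho=Lp(1+1/t)$ and solve for $t$.
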